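# Limits of the thresholding rule for multiple testing under arbitrary Gaussian scale mixture priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rule that rejects a hypothesis when its posterior shrinkage weight exceeds a level $\alpha$, in the Gaussian sequence model with between $p$ and $2p$ signals, $p=o(n)$. The prior is any Gaussian scale mixture. Its variances may be dependent, and its hyperparameters may be integrated out or fitted by marginal likelihood. We show that if the rule is consistent down to the minimax boundary at every fixed level, then its worst-case false discovery rate is $(p/n)^{o(1)}$, even for signals above any fixed multiple of that boundary. If consistency is required only at levels up to some $\bar\alpha>\alpha$, the exponent of the false discovery rate obeys an explicit integral inequality. For $\bar\alpha\ge1/2$ and $p\ge\log^4(n/p)$, we construct priors showing that this inequality describes exactly what can be attained. In contrast, under polynomial sparsity, a plug-in prior that is not fitted by likelihood attains the minimax exponent at every level over a range of signal strengths.

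## 1 Introduction

Continuous shrinkage priors give no inclusion probabilities, and Carvalho et al. (2010) proposed to threshold the posterior shrinkage weight instead. The Bayes risk of this rule was studied by Datta and Ghosh (2013) and Ghosh and Chakrabarti (2017). Salomond (2017) bounded its frequentist risk at every fixed level, for the class of scale mixtures of van der Pas et al. (2016). He treated known sparsity and plug-in estimates of it, and left aside hierarchical priors and marginal maximum likelihood. Abraham et al. (2024) later found the sharp minimax boundary. Horseshoe-type priors reach it with the thresholding rule, under conditions on the sparsity or its calibration (Paul et al., 2025). The horseshoe also reaches it with a rule based on posterior signs (Banerjee et al., 2026). In this paper we ask how small the risk of the thresholding rule can be above the boundary, when the prior is completely free.

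We observe
$$X_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,$$
with independent standard normal errors, and consider priors of the form
$$\theta_i\mid\sigma\overset{ind}{\sim}\mathcal N(0,\sigma_i^2),\qquad(\sigma_1^2,\dots,\sigma_n^2)\sim\Pi_n.\tag{1}$$
Here $\Pi_n$ is any probability measure on $[0,\infty)^n$. Let $\kappa_i=\sigma_i^2/(1+\sigma_i^2)$ and $m_i(X)=\mathbb E(\kappa_i\mid X)$, so that the posterior mean is $\hat\theta_i=m_i(X)X_i$. The thresholding rule at level $\alpha$ rejects $H_{0,i}:\theta_i=0$ when $m_i(X)>\alpha$.

Let $p=p_n\ge1$ be integers with $p/n\to0$, and set $L=\log(n/p)$ and $\lambda=\sqrt{2L}$. With $S_0$ the support of $\theta$, define
$$\Theta_n(r)=\Big\{\theta:\ p\le|S_0|\le2p,\ \min_{i\in S_0}|\theta_i|\ge r\lambda\Big\}.$$
The minimax boundary is $r=1$. Let $V$ be the number of false discoveries and $U$ the number of missed signals. Following Arias-Castro and Chen (2017), the false discovery and false nondiscovery rates are
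$$FDR=\mathbb E_\theta\frac{V}{(V+|S_0|-U)\vee1},\qquad FNR=\mathbb E_\theta\frac U{|S_0|}.$$
For the rule at level $\alpha$, we write $FDR_n(\alpha,r)$, $FNR_n(\alpha,r)$ and $R_n(\alpha,r)$ for the suprema over $\Theta_n(r)$ of these two rates and of their sum. Our main object is the exponent
$$D_\alpha(r)=\liminf_{n\to\infty}\frac{\log FDR_n(\alpha,r)}{\log(p/n)}\in[0,\infty],$$
which is nondecreasing in $r$.

For $p\asymp n^{1-\beta}$ and $r>1$, the optimal risk is $(p/n)^{D^*(r)+o(1)}$, where
$$D^*(r)=\frac{(r^2-1)^2}{4r^2};$$
see Rabinovich et al. (2020) and Abraham et al. (2024, Section 6). The latter show that this rate can be reached without knowing $p$ or $r$ when $\beta(1+D^*(r))<1$. One may therefore hope that a rich enough hierarchical prior would learn that the signals are strong and raise its threshold accordingly.

We determine how far this is possible. If the rule is consistent for all $r>1$ at all levels up to $\bar\alpha$, then for every $\alpha<\bar\alpha$
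$$\int_1^\infty\Big(\frac1{r^2-1-D_\alpha(r)}-\frac1{r^2-1}\Big)2r\,dr\ \le\ \log\frac{1-\alpha}{\bar\alpha-\alpha}.\tag{2}$$
When $\bar\alpha\ge1/2$ and $p\ge L^4$, there is no other constraint. Letting $\bar\alpha\to1$ shows that a prior that is consistent at every level has $D_\alpha\equiv0$. We also show that, for risk exponents required to hold at every level, the independent priors of Salomond (2017) are already unimprovable within (1).

The earlier negative results that we know for shrinkage priors concern particular tails or calibrations (Song, 2020; Paul et al., 2025, Proposition 1). The impossibility of full adaptation in Abraham et al. (2024) applies to all procedures, and involves signals outside the range above. The obstruction found here applies to all priors (1), and it occurs where other procedures do adapt.

The proof starts from a form of Tweedie's formula (Robbins, 1956): the weights are the gradient of a convex function of the squared observations. Convexity of this kind was used by Koenker and Mizera (2014). Comparing the increments of such a function along different paths is an idea from mechanism design (Myerson, 1981; Rochet, 1987).

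Section 2 gives the conditions. Section 3 states the lower bounds and the matching constructions, and Section 4 gives a plug-in rule that escapes the bounds. Proofs are in Section 5 and the appendices.

**Notations.** The variable $Z$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$, and is independent of everything else. For a function $f$ on $\mathbb R^n$ and a given coordinate $i$, $f(s;x)$ is its value when $x_i$ is replaced by $s$. The positive constants $c$ and $C$ do not depend on $n$ or $\theta$.

## 2 Prior conditions

The lower bounds use only the following property of the weights.

**Condition 1.** For each $n$, the map $m:\mathbb R^n\to[0,1]^n$ is measurable, and there is a function $\Lambda:\mathbb R^n\to\mathbb R$ such that
$$\Lambda(x')-\Lambda(x)\ge\frac12\sum_{i=1}^nm_i(x)\,(x_i'^2-x_i^2)\qquad\text{for all }x,x'.$$

**Lemma 2.1.** *Condition 1 holds for every prior (1). It also holds when the prior is selected measurably from any family of priors (1) by maximizing the marginal likelihood, possibly with a deterministic penalty.*

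This covers global-local priors with any hyperprior, marginal maximum likelihood, and nonparametric maximum likelihood over scale mixtures.

The guarantees of Salomond (2017) hold for one prior at every fixed level. Our second condition asks for consistency over a range of levels.

**Condition 2($\bar\alpha$).** For all $a\in(0,\bar\alpha]$ and all $r>1$, $R_n(a,r)\to0$.

As a reference we use independent variances with density
$$\pi_\omega(u)=\frac{1-\omega}\omega\mathbf 1\{u<\omega\}+\frac\omega{(1+u)^2},\qquad u>0.$$
For $\omega=(p/n)^K$ with $K\ge1$, this prior satisfies the three conditions of Salomond (2017).

**Lemma 2.2.** *Fix $\alpha\in(0,1)$ and let $t_\omega=\sqrt{2\log(1/\omega)}$. For $\omega$ small enough, the rule at level $\alpha$ under $\pi_\omega$ accepts when $|X_i|\le t_\omega$ and rejects when $|X_i|\ge t_\omega+1$.*

By inequality (A.1) below, $\pi_{p/n}$ therefore satisfies Condition 2($\bar\alpha$) for every $\bar\alpha<1$. Both lemmas are proved in Appendix A.

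## 3 Deterministic $p$

In this section the prior may depend on $p$, so the number of signals is known within a factor of two. For a nondecreasing $D:(1,\infty)\to[0,\infty]$, let $J(D)$ be the integral in (2) with $D$ in place of $D_\alpha$. We set $J(D)=\infty$ if $D(r)\ge r^2-1$ for some $r$.

**Theorem 3.1.** *Let $0<\alpha<\bar\alpha<1$, and assume Conditions 1 and 2($\bar\alpha$). Then*
$$J(D_\alpha)\le\log\frac{1-\alpha}{\bar\alpha-\alpha}.$$

Letting $\bar\alpha\to1$ gives the following consequence.

**Corollary 3.2.** *Assume Condition 1, and Condition 2($\bar\alpha$) for every $\bar\alpha<1$. Then $D_\alpha(r)=0$ for all $\alpha\in(0,1)$ and $r>1$. More precisely,*
$$FDR_n(\alpha,r)=(p/n)^{o(1)}.$$

The second statement follows because the proof of Theorem 3.1 applies along any subsequence. The next theorem shows that the bound of Theorem 3.1 is exact.

**Theorem 3.3.** *Let $0<\alpha<\bar\alpha<1$ with $\bar\alpha\ge1/2$, and assume $p\ge L^4$. Let $D\ge0$ be nondecreasing and left-continuous, with*
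$$J(D)\le\log\frac{1-\alpha}{\bar\alpha-\alpha}.$$
*Then there are priors (1) that satisfy Condition 2($\bar\alpha$) and have $D_\alpha(r)\ge D(r)$ for all $r>1$.*

As an example, take $D(r)=D^*(r\wedge r_0)$. Direct integration gives
$$J(D)=\log r_0^2+\frac23\log\frac4{3r_0^2+1}.$$
For the usual level $\alpha=1/2$ and for $\bar\alpha=3/4$, the bound is $\log2$. In that case, for $p\ge L^4$, the false discovery rate can keep up with the minimax rate on $(1,r_0]$ if and only if $r_0\le2.259\ldots$

A prior may also give up the boundary $r=1$ in exchange for faster rates. To describe this trade-off, let
$$Q(r)=\inf_{0<\alpha<1}\ \liminf_{n\to\infty}\frac{\log R_n(\alpha,r)}{\log(p/n)},\qquad r>1,$$
be the risk exponent guaranteed at every level.

**Theorem 3.4.** *Under Condition 1, there is a $K\ge1$ such that*
$$Q(r)\le(K-1)\wedge(r-\sqrt K)_+^2\qquad\text{for all }r>1.$$
*Conversely, for each $K\ge1$, the prior $\pi_\omega$ with $\omega=(p/n)^K$ attains the exponent on the right for all $r>1$.*

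The right-hand side reaches $D^*(r)$ only when $\sqrt K=(r^2+1)/(2r)$. Hence $Q$ equals the minimax exponent at no more than one signal strength.

Finally, a bound holds at a single level as soon as the posterior mean estimates $\theta$ at the minimax rate.

**Theorem 3.5.** *Assume Condition 1 and let $\hat\theta_i=m_i(X)X_i$. Suppose that, for some $B>0$ and all large $n$,*
$$\sup_{|S_0|\le2p}\mathbb E_\theta\|\hat\theta-\theta\|^2\le2B^2p\log(n/p).$$
*Then $D_\alpha(r)\le2Br/(1-\alpha)$ for every $\alpha\in(0,1)$ and every $r>1\vee\{2B/(1-\alpha)\}$.*

The exponent then grows at most linearly in $r$, whereas $D^*(r)\sim r^2/4$.

## 4 Adaptive results

Weights computed from a plug-in estimate $\hat p$, as in Section 4 of Salomond (2017), need not satisfy Condition 1. We show that this makes a real difference. Let $N_k=\#\{i:k<|X_i|\le k+1\}$, and let $\hat k$ be the smallest integer $k\ge2$ such that
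$$N_k>(\log n)^2\,ne^{-k^2/2}\qquad\text{or}\qquad k>\sqrt{2\log n}.$$
Set $\hat p=ne^{-(\hat k-1)^2/2}$.

**Theorem 4.1.** *Let $p=\lfloor n^{1-\beta}\rfloor$ with $\beta\in(0,1)$, and use the weights of the prior $\pi_{\hat p/n}$. For every $\alpha\in(0,1)$ and every $r>1$ with $\beta(1+D^*(r))\le1$,*
$$R_n(\alpha,r)\le(p/n)^{D^*(r)-o(1)}.$$

The proof is in Appendix B. That some procedure adapts to this rate is due to Abraham et al. (2024). The point of Theorem 4.1 is that the thresholding rule itself can do so. It satisfies Condition 2 at every level and has a polynomially small false discovery rate. By Corollary 3.2, no hyperprior and no likelihood-based choice of a scale mixture achieves both.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

We compare the mean of $\Lambda$ under many moderate signals with its mean under fewer strong ones. Lemmas 5.1 to 5.3 assume Condition 1 but not Condition 2.

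#### 5.1.1 A two-parameter family

Fix $v>1$ and take $n\ge4p$. Draw two disjoint sets $A_0,A_1$ of $p$ coordinates uniformly at random. For $w\in[0,1]$ and $0\le\rho\le\lambda\sqrt v$, set
$$\theta_i=\lambda\sqrt v\ \ (i\in A_0),\qquad\theta_i=\rho\chi_i\ \ (i\in A_1),\qquad\theta_i=0\ \text{ otherwise},$$
where the $\chi_i$ are independent Bernoulli($w$) variables. Let $I$ be uniform on $A_1$, and define
$$F(w,\rho)=\mathbb E\Lambda(X),\qquad M(s)=\mathbb E\,m_I(s;X),\quad s\ge0.$$
The function $M$ depends on $(w,\rho)$. By Lemma A.1 it is nondecreasing, and $\Lambda$ has at most quadratic growth. Thus $F$ is a polynomial in $w$ whose coefficients are smooth in $\rho$.

The variable $m_I(s;X)$ is independent of $(\chi_I,\epsilon_I)$. The integral formula of Lemma A.1 therefore gives
$$\partial_wF=p\,\mathbb E\int_{|Z|}^{|\rho+Z|}sM(s)\,ds,\qquad\partial_\rho F=pw\,\mathbb E\big[(\rho+Z)M(|\rho+Z|)\big].\tag{3}$$

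Now write $\rho=\lambda\sqrt y$, so that $\theta\in\Theta_n(\sqrt y)$, and put
$$\Psi(w,y)=\frac{F(w,\rho)-F(0,\rho)}{pL},\qquad H(q)=M(\lambda\sqrt q),\qquad\mu=\mathbb EM(|\rho+Z|).$$
Note that $F(0,\rho)$ does not depend on $\rho$. Replacing the limits of integration in (3) by $0$ and $\rho$ changes the first expectation by at most $\rho+1$. Also $d\rho/dy=L/\rho$. Hence, uniformly in $w\in[0,1]$ and $y\in[1,v]$,
$$\partial_w\Psi=\int_0^yH(q)\,dq+o(1),\qquad\partial_y\Psi=w\mu+o(1).\tag{4}$$

By monotonicity, $\mu\ge H(q)\,\mathbb P(\rho+Z>\lambda\sqrt q)$. For each fixed $\eta>0$, this gives $H(q)\le\mu+o(1)$ whenever $q\le y-\eta$. Since $H\le1$ and $\eta$ is arbitrary,
$$\int_t^yH(q)\,dq\le\mu(y-t)+o(1),\tag{5}$$
uniformly in $w$, in $y\in[1,v]$ and in $t\in[0,y]$.

#### 5.1.2 False discovery rate

A small false discovery rate bounds $H$ from above.

**Lemma 5.1.** *For $a\in(0,1)$, $q>0$ and $0<r\le\sqrt y$,*
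$$H(q)\le a+\Big\{2\,FDR_n(a,r)\Big(1+\frac p{n\bar\Phi(\lambda\sqrt q)}\Big)\Big\}^{1/2}.$$

*Proof.* Let $t=\lambda\sqrt q$. Since $m_I(t;X)$ does not involve $X_I$, we may reset $\theta_I$ to zero. The resulting vector lies in $\Theta_n(r)$. Conditionally on it, $I$ is uniform on its zero coordinates, by permutation invariance of the construction. We fix this vector and let $k\le2p$ be its number of signals.

Let $\mathcal B_i=\{m_i(t;X)>a\}$, and let $\zeta$ be the average of $\mathbb P(\mathcal B_i)$ over the null coordinates. Let $W$ count the nulls with $|X_i|>t$, and let $W_{-i}$ be the same count without coordinate $i$. By Lemma A.1,
$$V':=\sum_{i\notin S_0}\mathbf 1_{\mathcal B_i}\mathbf 1\{|X_i|>t\}\le V\wedge W.$$
The false discovery proportion is therefore at least $V/(V+k)\ge V'/(W+k)$. Independence and the Cauchy–Schwarz inequality give
$$FDR\ge2\bar\Phi(t)\sum_{i\notin S_0}\mathbb E\frac{\mathbf 1_{\mathcal B_i}}{k+1+W_{-i}}\ge2\bar\Phi(t)\,\frac{(n-k)\zeta^2}{2p+2n\bar\Phi(t)}.$$
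Here we used $k+1\le2p$, which holds because $\theta_I$ was reset. Since $n-k\ge n/2$, this bounds $\zeta$ by the square root in the statement. Finally, $m_i(t;X)\le a+\mathbf 1_{\mathcal B_i}$. ∎

We use the lemma together with the estimate $p/\{n\bar\Phi(\lambda\sqrt q)\}=e^{L(q-1+o(1))}$.

#### 5.1.3 False nondiscovery rate

A small false nondiscovery rate bounds $\Psi$ from below.

**Lemma 5.2.** *Let $1\le K\le y_1\le u<v$ and $\bar\alpha\in(0,1)$. Suppose that $FNR_n(\bar\alpha,\sqrt{y_1})=o(\varrho_n)$, where $\varrho_n=\mathbb P(|\lambda\sqrt{y_1}+Z|<\lambda\sqrt K)$. Then*
$$\liminf_n\Psi(1,u)\ge\bar\alpha(u-K).$$

*Proof.* Write $f_n=FNR_n(\bar\alpha,\sqrt{y_1})$. For $y\ge y_1$, counting the missed signals in $A_1$ gives
$$pw\,\mathbb P\big(m_I(\rho+Z;X)\le\bar\alpha\big)\le2pf_n.\tag{6}$$
At $y=y_1$, the probability in (6) is at least $\varrho_n\,\mathbb P(m_I(\lambda\sqrt K;X)\le\bar\alpha)$. So $H(K)\ge\bar\alpha-o(1)$ for each $w>0$. Integrating the first formula of (4) in $w$ and using Fatou's lemma, we get $\Psi(1,y_1)\ge\bar\alpha(y_1-K)-o(1)$.

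At $w=1$, (6) gives $\mu\ge\bar\alpha(1-2f_n)$ for all $y\in[y_1,u]$. The second formula of (4) then yields $\Psi(1,u)-\Psi(1,y_1)\ge\bar\alpha(u-y_1)-o(1)$. ∎

#### 5.1.4 Exchanging number for strength

Fix $\alpha\in(0,1)$ and write $\tau(y)=1+D_\alpha(\sqrt y)$.

**Lemma 5.3.** *Let $u>1$ satisfy $\tau(u)>1$, and let $h\in\{0,1\}$. If $h=1$, assume that $FDR_n(a,\sqrt u)\to0$ for all small $a>0$. Suppose that for some $g>0$ and every $v>u$,*
$$\liminf_n\Psi(1,u)\ge\alpha(u-h)+g.$$
*Then $\tau(y)<y$ for all $y\ge u$, and for every $b\le\tau(u)$,*
$$\int_u^\infty\Big(\frac1{y-\tau(y)}-\frac1{y-b}\Big)dy\le\log\frac{(1-\alpha)(u-b)}g.\tag{7}$$
*In particular, taking $b=\tau(u)$,*
$$g\le(1-\alpha)(u-\tau(u)).\tag{8}$$

*Proof.* Fix a partition $u=y_0<\dots<y_N=v$ and numbers $\tau_k$ with $1\le\tau_k<\tau(y_k)\wedge y_k$. All estimates below are uniform in $w\in[0,1]$ and $y\in[y_k,y_{k+1}]$.

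Lemma 5.1 with $a=\alpha$ and $r=\sqrt{y_k}$ gives $H(\tau_k)\le\alpha+o(1)$. If $h=1$, the same lemma with small $a$ gives $H(q)\to0$ for every $q<1$. In both cases
$$\int_0^{\tau_k}H(q)\,dq\le\alpha(\tau_k-h)+o(1).$$
Let $G(w,y)=\Psi(w,y)-\alpha w(y-h)$. By (4) and (5),
$$\partial_wG\le(\mu-\alpha)(y-\tau_k)+o(1),\qquad\partial_yG=w(\mu-\alpha)+o(1).$$

Define a continuous curve $w(y)$, not depending on $n$, by $w(u)=1$ and $w'=-w/(y-\tau_k)$ on $(y_k,y_{k+1})$. Along this curve the unknown quantity $\mu$ cancels:
$$\frac d{dy}G(w(y),y)=\partial_yG-\frac w{y-\tau_k}\,\partial_wG\ge-o(1).$$
At the start, $G(1,u)\ge g-o(1)$. At the end, (4) and $H\le1$ give $G(w(v),v)\le w(v)\{(1-\alpha)v+1\}+o(1)$. Letting $n\to\infty$, we obtain
$$\sum_k\int_{y_k}^{y_{k+1}}\frac{dy}{y-\tau_k}=\log\frac1{w(v)}\le\log\frac{(1-\alpha)v+1}g.$$

If $\tau(y_k)\ge y_k$ for some $k<N$, letting $\tau_k\uparrow y_k$ would make the left side diverge. Since the partition and $v$ are arbitrary, $\tau(y)<y$ for all $y\ge u$.

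Now let $\tau_k\uparrow\tau(y_k)$, and then let the mesh tend to zero. The monotone function $\tau$ is continuous almost everywhere, so Fatou's lemma gives the same bound for $\int_u^vdy/(y-\tau(y))$. Subtracting $\log\{(v-b)/(u-b)\}$ and letting $v\to\infty$ proves (7). The integrand in (7) is nonnegative, which gives (8). ∎

We can now prove Theorem 3.1. If $D_\alpha\equiv0$ there is nothing to show. Otherwise, take any $u>1$ with $\tau(u)>1$. Lemma 5.2 applies with $K=y_1$ for every $y_1\in(1,u]$, since then $\varrho_n\to1/2$. Letting $y_1\downarrow1$ gives $\liminf_n\Psi(1,u)\ge\bar\alpha(u-1)$.

Apply Lemma 5.3 with $h=1$, $g=(\bar\alpha-\alpha)(u-1)$ and $b=1$. We get $\tau(y)<y$ on $[u,\infty)$ and
$$\int_u^\infty\Big(\frac1{y-\tau(y)}-\frac1{y-1}\Big)dy\le\log\frac{1-\alpha}{\bar\alpha-\alpha}.$$
Let $u$ decrease to $\inf\{y>1:\tau(y)>1\}$, below which the integrand vanishes, and substitute $y=r^2$. ∎

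### 5.2 Proof of Theorem 3.3

#### 5.2.1 Construction of the prior

First suppose that $D$ is a step function and that the inequality on $J(D)$ is strict. Write $D(r)=d_j$ for $b_j<r^2-1\le b_{j+1}$, where
$$0=b_0<\dots<b_N<b_{N+1}=\infty,\qquad0=d_0<\dots<d_N,\qquad d_j<b_j\ \ (j\ge1).$$
Then
$$e^{J(D)}=\prod_{j=1}^N\frac{b_j-d_{j-1}}{b_j-d_j}.$$
By strictness, we can choose $\gamma\in(0,\alpha)$ and $s_0>0$ with $\gamma+s_0>\bar\alpha$ and $\gamma+s_0e^{J(D)}<1$. Define
$$s_j=s_{j-1}\frac{b_j-d_{j-1}}{b_j-d_j},\qquad\ell_j(z)=s_j(z-d_j).$$
The $s_j$ increase, $\gamma+s_N<1$, and
$$\ell_{j-1}(z)-\ell_j(z)=(s_j-s_{j-1})(b_j-z).\tag{9}$$

We use the variable $z=x^2/(2L)-1\ge-1$, and write $z_i$ for its value at $X_i$. For $0\le j\le N$, let
$$f_j(z)=1+e^{L\gamma z}+\sum_{l=j}^Ne^{L(\gamma z+\ell_l(z))}.$$
Each term is a positive multiple of $e^{\kappa x^2/2}$, with $\kappa\in\{0,\gamma,\gamma+s_l\}\subset[0,1)$. Hence $\phi f_j$ is proportional to the marginal density under a discrete law $\pi^{(j)}$ for the variance. Its weight $m^{(j)}(z)$ is the average of these values of $\kappa$, weighted by the terms of $f_j$. For any $\eta>0$, it follows that
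$$\begin{aligned}m^{(j)}(z)&\le(N+2)e^{L\gamma z}&&\text{if }z\le0,\\ m^{(j)}(z)&\le\gamma+(N+1)e^{-Ls_0\eta}&&\text{if }z\le d_j-\eta,\\ m^{(j)}(z)&\ge\gamma+s_0-2e^{-Ls_0\eta}&&\text{if }z\ge d_j+\eta.\end{aligned}\tag{10}$$

Let $\Delta_j=\log(f_{j-1}/f_j)\ge0$, and let $\delta_j$ be its mean at a null coordinate. The prior $\Pi_n$ is a mixture of the $N+1$ product laws $(\pi^{(j)})^{\otimes n}$. We choose the mixing proportions so that the posterior probabilities $P_j$ of the components satisfy
$$\log\frac{P_{j-1}}{P_j}=\sum_{i=1}^n\{\Delta_j(z_i)-\delta_j\}-p.\tag{11}$$
Then $m_i(X)=\sum_jP_j\,m^{(j)}(z_i)$.

By (9),
$$\Delta_j(z)\le\log\big(1+e^{L(s_j-s_{j-1})(b_j-z)}\big)\le CL.\tag{12}$$
For $z\le0$ we also have $\Delta_j(z)\le e^{L(\gamma+s_{j-1})z}\le e^{Lz/2}$, because $\bar\alpha\ge1/2$. At a null coordinate, therefore,
$$\mathbb E\Delta_j^2\le\int_{-\lambda}^\lambda e^{x^2/2-L}\phi(x)\,dx+CL^2\bar\Phi(\lambda)\le CL^2e^{-L}=CL^2p/n.$$
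In particular $\delta_j\to0$.

Fix $r>1$ and $\theta\in\Theta_n(r)$. Let $\mathcal E$ be the event on which

- $\big|\sum_{i\notin S_0}\{\Delta_j(z_i)-\delta_j\}\big|\le p/4$ for all $j$, and
- at most $p/L^2$ signals have $|\epsilon_i|>\sqrt\lambda$.

Bernstein's inequality and (A.2) give $\mathbb P_\theta(\mathcal E^c)\le Ce^{-cp/L^2}\le Ce^{-cL^2}$. On $\mathcal E$, all but $p/L^2$ signals satisfy $z_i\ge r^2-1-o(1)$.

#### 5.2.2 False nondiscovery rate

Choose $0<\eta<r^2-1$ with $d_j+\eta<b_j$ for all $j\ge1$. We work on $\mathcal E$, and let $j$ be the largest index with $P_j\ge e^{-p}$. Since $\log(P_0/P_j)\le p$, summing (11) gives
$$\sum_{i\in S_0}\log\frac{f_0(z_i)}{f_j(z_i)}\le Cp,$$
and each term of this sum is nonnegative.

Suppose that $j\ge1$ and $z\in[\eta,d_j+\eta)$. By (9), $\ell_j(z)\ge\dots\ge\ell_N(z)$. Hence
$$f_j(z)\le(N+3)e^{L\gamma z+L(\ell_j(z)\vee0)},\qquad f_0(z)\ge e^{L\gamma z+L(\ell_0(z)\vee\ell_{j-1}(z))}.$$
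Both $\ell_0$ and $\ell_{j-1}-\ell_j$ exceed a positive constant on this interval, so $\log(f_0/f_j)\ge cL$ there. Thus only $O(p/L)$ signals have $z_i\in[\eta,d_j+\eta)$. For $j=0$ the interval is empty.

If $z_i\ge d_j+\eta$, then (10) and $\sum_{l>j}P_l\le Ne^{-p}$ give $m_i(X)>\bar\alpha$ for large $n$. At most $p/L^2$ signals have $z_i<\eta$. We conclude that $U=O(p/L)$ on $\mathcal E$, at every level $a\le\bar\alpha$.

#### 5.2.3 False discovery rate

By the previous step, the false discovery proportion on $\mathcal E$ is at most $2V/p$ for large $n$. By the first line of (10), a rejection at level $a$ requires
$$X_i^2/2\ge L-\gamma^{-1}\log\{(N+2)/a\}.$$
Hence $\mathbb E_\theta V=O(p/\lambda)$. This proves Condition 2($\bar\alpha$), uniformly over $a$ in compact subsets of $(0,\bar\alpha]$.

Now let $r^2-1>b_j$ for some fixed $j\ge1$. For $1\le l\le j$, (12) gives $\sum_{i\in S_0}\Delta_l(z_i)=o(p)$ on $\mathcal E$, and then (11) gives $P_{l-1}\le e^{-p/2}$. By the second line of (10) and $\gamma<\alpha$, a rejection at level $\alpha$ on $\mathcal E$ requires $z_i>d_j-\eta$. For every small $\eta>0$ and all large $n$, we obtain
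$$FDR_n(\alpha,r)\le\frac{2n}pe^{-L(1+d_j-\eta)}+Ce^{-cL^2}.$$
Therefore $D_\alpha(r)\ge d_j$, as required.

#### 5.2.4 General exponents

For general $D$, let $r_k(r)$ be the largest point of $\{1+i2^{-k}:i\ge1\}\cap(1,k]$ strictly below $r$. Set $D_k(r)=(1-1/k)D(r_k(r))$, with $D_k(r)=0$ if there is no such point. By left-continuity, $D_k\to D$ pointwise. Since $J$ is monotone and convex with $J(0)=0$, we have $J(D_k)\le(1-1/k)J(D)$. The construction above thus applies to each $D_k$.

Enumerate the rationals in $(1,\infty)$. Choose increasing integers $n_k$ such that, for $n\ge n_k$, the $k$-th prior satisfies
$$\sup_{1/k\le a\le\bar\alpha}R_n(a,1+1/k)\le1/k,\qquad FDR_n(\alpha,r)\le e^{-L(D_k(r)-1/k)},$$
the latter for the first $k$ rationals $r$. Use the $k$-th prior for $n_k\le n<n_{k+1}$. Then Condition 2($\bar\alpha$) holds, and $D_\alpha\ge D$ on the rationals. Monotonicity of $D_\alpha$ and left-continuity of $D$ extend this to all $r>1$. ∎

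### 5.3 Proof of Theorem 3.4

Let $K=1+\sup_rQ(r)$, possibly infinite. Suppose that $Q(r_1)>(r_1-\sqrt K)_+^2$ for some $r_1>1$. Then $K>1$, and there is a $K_1\in[1,K)$ with $K_1\le r_1^2$ and $Q(r_1)>(r_1-\sqrt{K_1})^2$. Choose $u>r_1^2$ with $1+Q(\sqrt u)>K_1$.

We have
$$\mathbb P(|r_1\lambda+Z|<\lambda\sqrt{K_1})=e^{-L(r_1-\sqrt{K_1})^2+o(L)}.$$
Lemma 5.2 therefore applies with $K_1$ in place of $K$, for every $\bar\alpha<1$. It gives $\liminf_n\Psi(1,u)\ge u-K_1$.

For small $\alpha$, use Lemma 5.3 with $h=0$ and $g=u-K_1-\alpha u>0$. Since $D_\alpha\ge Q$, inequality (8) yields
$$u-K_1-\alpha u\le u-1-Q(\sqrt u).$$
Letting $\alpha\to0$ contradicts the choice of $u$. This proves the upper bound. It also shows that $K$ is finite, since $K=\infty$ would force $Q\equiv0$.

For $\omega=(p/n)^K$, Lemma 2.2 gives
$$\mathbb E_\theta V\le pe^{-(K-1)L},\qquad\mathbb E_\theta U\le2p\,\bar\Phi\big((r-\sqrt K)\lambda-1\big).$$
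The converse now follows from (A.1). ∎

### 5.4 Proof of Theorem 3.5

At $w=1$, formula (3) reads $\partial_\rho F=p\,\mathbb E\hat\theta_I$. This is nonnegative, because $x\mapsto xM(|x|)$ is odd and nondecreasing. The risk assumption gives $p\,\mathbb E(\hat\theta_I-\rho)^2\le B^2p\lambda^2$. Hence $\mathbb E\hat\theta_I\ge(\rho-B\lambda)_+$.

Since $F(1,0)=F(0,\rho)$, integrating over $\rho\in[0,r\lambda]$ gives $\Psi(1,r^2)\ge(r-B)^2$. We may assume $D_\alpha(r)>0$. Apply Lemma 5.3 with $u=r^2$, $h=0$ and $g=(r-B)^2-\alpha r^2$, which is positive because $r>2B/(1-\alpha)$. Inequality (8) becomes
$$(1-\alpha)(1+D_\alpha(r))\le2Br-B^2.\qquad∎$$

## 6 Discussion

For the thresholding rule, a hyperprior can replace knowledge of the sparsity, but it can do little to replace knowledge of the signal strength. The constant $K$ in the tail condition of Salomond (2017) reflects a real trade-off. By Theorem 3.4, a risk of $(p/n)^{K-1}$ at every level for strong signals rules out polynomial rates at every level below the separation $\sqrt{2K\log(n/p)}$, whatever hierarchy is used.

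The results have some limits. They concern polynomial exponents only, and the proofs need the number of signals to vary within the parameter set. Theorem 3.3 uses discrete variance laws and gives exponents for the false discovery rate only. We have not shown that (2) is sharp when $\bar\alpha<1/2$. The bound in (2) diverges as $\bar\alpha\downarrow\alpha$, and for $\alpha\ge1/2$ Theorem 3.3 shows that this is not an artifact of the proof. We do not know whether a prior built for one level alone can attain the minimax exponent of the combined risk over the whole range of Theorem 4.1.

Finally, the bounds do not cover rules based on posterior signs, or non-local priors (Johnson and Rossell, 2010), for which $\hat\theta_i/X_i$ can exceed one.

## Appendix A Technical lemmas

**Lemma A.1.** *Assume Condition 1. Then $|\Lambda(x')-\Lambda(x)|\le\frac12\sum_i|x_i'^2-x_i^2|$. For each $i$ and $x$, we have $m_i(s;x)\le m_i(s';x)$ whenever $|s|<|s'|$, and $m_i(s;x)=m_i(|s|;x)$ for all but countably many $s$. Moreover,*
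$$\Lambda(s;x)-\Lambda(0;x)=\int_0^{|s|}t\,m_i(t;x)\,dt.$$

*Proof.* Apply Condition 1 in both directions. Together with $0\le m_i\le1$, this gives the first claim. It also gives
$$m_i(s;x)\frac{s'^2-s^2}2\le\Lambda(s';x)-\Lambda(s;x)\le m_i(s';x)\frac{s'^2-s^2}2.$$
Monotonicity follows, and so does symmetry at the continuity points of $t\mapsto m_i(t;x)$ on $(0,\infty)$. Summing the display over a fine partition of $[0,|s|]$ gives the integral formula. ∎

We also use two elementary inequalities. If $|S_0|\ge p$, the false discovery proportion is at most $2V/p+\mathbf 1\{U>p/2\}$. Therefore
$$FDR+FNR\le3\,\mathbb E_\theta(U+V)/p.\tag{A.1}$$
For a sum $T$ of independent Bernoulli variables and $t>\mathbb ET$, Chernoff's bound gives
$$\mathbb P(T\ge t)\le(e\,\mathbb ET/t)^t.\tag{A.2}$$

*Proof of Lemma 2.1.* The marginal density under (1) is $e^{\Lambda(x)}\prod_i\phi(x_i)$, where
$$\Lambda(x)=\log\int\prod_i\sqrt{1-\kappa_i}\,e^{\kappa_ix_i^2/2}\,d\Pi_n.$$
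Thus
$$\Lambda(x')-\Lambda(x)=\log\mathbb E\big[e^{\sum_i\kappa_i(x_i'^2-x_i^2)/2}\mid X=x\big],$$
and Jensen's inequality gives Condition 1.

For a family of priors indexed by $\xi$, let $\Lambda_\xi$ be the corresponding function minus the penalty, and let $\Lambda=\max_\xi\Lambda_\xi$. If $\xi$ is the index selected at $x$, then $\Lambda(x')-\Lambda(x)\ge\Lambda_\xi(x')-\Lambda_\xi(x)$, and the first part applies. ∎

*Proof of Lemma 2.2.* Let $x\in\{t_\omega,t_\omega+1\}$ and let $\omega\to0$. The uniform part of $\pi_\omega$ has $\kappa\le\omega$, and contributes $1+o(1)$ to $\int\sqrt{1-\kappa}\,e^{\kappa x^2/2}\pi_\omega$. Under the other part, $\kappa$ is uniform on $(0,1)$. That part contributes
$$\omega\int_0^1\sqrt{1-\kappa}\,e^{\kappa x^2/2}\,d\kappa\asymp\omega e^{x^2/2}x^{-3},$$
and within it the posterior mean of $1-\kappa$ is $O(x^{-2})$. This contribution tends to $0$ at $x=t_\omega$ and to infinity at $x=t_\omega+1$. So the weight tends to $0$ and to $1$ respectively, and monotonicity concludes the proof. ∎

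## Appendix B Proof of the adaptive result

Let $\theta\in\Theta_n(r)$ and $t=\lambda(r^2+1)/(2r)$. Then
$$t^2/2=L(1+D^*(r)),\qquad(r\lambda-t)^2/2=LD^*(r),\qquad t\le\sqrt{2\log n}+o(1).$$
Expanding the square shows that $pe^{-(r\lambda-s)^2/2}\le ne^{-s^2/2}$ for $0\le s\le t$. For an integer $2\le k\le t-1$ and large $n$, we thus have $ne^{-k^2/2}\ge1$ and
$$\mathbb E_\theta N_k\le2n\bar\Phi(k)+2p\,\bar\Phi(r\lambda-k-1)\le2ne^{-k^2/2}.$$
By (A.2), $\mathbb P_\theta(\hat k\le t-1)\le te^{-(\log n)^2}$. This is smaller than any power of $1/n$, so this event contributes negligibly to $\mathbb E_\theta(U+V)$.

On $\{\hat k>t-1\}$, the ratio $\hat p/n$ is uniformly small. By Lemma 2.2, the rule accepts when $|X_i|\le\hat k-1$ and rejects when $|X_i|\ge\hat k$. The definition of $\hat k$ bounds $N_k$ for all $2\le k<\hat k$. Therefore
$$V\le\#\{i\notin S_0:|X_i|>t-2\},$$
$$U\le\#\{i\in S_0:|X_i|\le t+1\}+(\log n)^2\sum_{k\ge t}ne^{-k^2/2}.$$
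Each right-hand side has expectation at most $pe^{-LD^*(r)+o(L)}$, uniformly over $\Theta_n(r)$. Inequality (A.1) completes the proof of Theorem 4.1. ∎
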